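\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs}
\usepackage[margin=25truemm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\Cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\KL{\mathrm{KL}}
\def\BR{\mathrm{BR}}
\def\BRE{\mathrm{BRE}}
\def\MG{\mathcal{G}}
\def\MT{\mathcal{T}}
\def\leL{\leq_{\mathrm{L}}}
\def\ve{\varepsilon}
\allowdisplaybreaks

\title{\Large\textbf{The price of ignoring the covariance matrix\\ in Bayes estimation in the general linear model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
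A Bayes estimator computed as if the errors were uncorrelated and homoscedastic can partly offset this misspecification through a change of prior.
We determine how far this compensation can go when the true prior is arbitrary.
First, for every design and covariance matrix, we find the exact critical factor by which the number of replications must grow for the best such estimator to match the Bayes risk up to a constant, uniformly over priors.
For a condition number $\kappa$, its largest value is $4\kappa^2/(1+\kappa)^2$ if $\kappa\leq1+\sqrt2$ and $(1+\kappa)^2/(1+2\kappa)$ otherwise.
Hence Watson's bound $(1+\kappa)^2/(4\kappa)$ fails for Bayes estimators, even when ordinary and generalized least squares coincide.
Second, any factor above twice Watson's bound suffices in every dimension, with an explicit prior and an explicit constant.
Finally, for the risk integrated over sample sizes, the relative loss is at most four times Watson's for every prior.
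\end{abstract}

\section{Introduction}\label{sec:1}
We work with the general linear model
\begin{align}\label{glm}
y=X\beta+u,\qquad u\sim N_n(0,\sigma^2\Omega),
\end{align}
in which $X\in\R^{n\times k}$ has rank $k\leq n$, $\sigma^2>0$, and $\Omega$ is positive definite.
The smallest and largest eigenvalues of $\Omega$ are $m$ and $M$, and $\kappa=M/m$.
We write $\leL$ for the L\"owner ordering and $\|\cdot\|$ for the Euclidean norm.

The classical comparison of the ordinary least squares estimator (OLSE) with the generalized least squares estimator (GLSE) has two parts.
One tells us when they coincide \citep{Rao67,Zys67,Kru68}.
The other bounds the loss when they do not:
\begin{align}\label{watson}
\Cov(\hat\beta_{OLS})\leL w(\kappa)\,\Cov(\hat\beta_{GLS}),\qquad w(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.
\end{align}
This form of the Kantorovich inequality goes back to \cite{Wat55}; see also \cite{BW75}, \cite{Kno75}, and \cite{MO90}.
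Averaging $N$ replications of \eqref{glm} divides $\sigma^2$ by $N$.
So \eqref{watson} says that $w(\kappa)$ times as many replications always make up for ignoring $\Omega$.
Since $w(\kappa)-1=O((\kappa-1)^2)$, mild correlation costs almost nothing.

In Bayes estimation, a wrong covariance matrix may be offset by a different prior.
Building on work on general ridge estimators \citep{TK20,MT25}, \cite{Muk25} made this precise for the Bayes linear estimator (BLE)
$\hat\beta_{BL}(\Omega,K)=KX^\top(\Omega+XKX^\top)^{-1}y$.
By Theorem 4.2 of that paper, $\hat\beta_{BL}(\Omega,K_1)$ and $\hat\beta_{BL}(I_n,K_2)$ agree exactly when $\Omega XK_2=XK_1$.
By its Corollary 4.7, the two classes of BLEs agree exactly when
\begin{align}\label{class}
\Omega X=aX\quad\text{for some }a>0.
\end{align}
Related conditions for spatial error models appear in \cite{Muk26}.
These results extend the first part of the classical theory.
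Our subject is the second part: how much is lost when exact compensation is impossible, and the priors and estimators are arbitrary?

We compare
\begin{align*}
\left\{\begin{aligned}
&\text{Model 1:}\quad y\mid\beta\sim N_n(X\beta,\sigma^2\Omega),\quad\beta\sim\pi,\\
&\text{Model 2:}\quad y\mid\beta\sim N_n(X\beta,\lambda I_n),\quad\beta\sim\pi_2.
\end{aligned}\right.
\end{align*}
Model 1 is true, $\pi$ always has finite second moments, and the loss of an estimator $\delta$ is $\|X(\delta-\beta)\|^2$.
Let $\BR(\pi,\sigma^2)$ be the smallest Bayes risk among all estimators.
Let $\BR_I(\pi,\sigma^2)$ be the infimum, over all priors $\pi_2$ and constants $\lambda>0$, of the Bayes risk in Model 1 of the posterior mean of Model 2.
Like $K_2$ above, the pair $(\pi_2,\lambda)$ may depend on everything in Model 1.
For $c>0$, the worst-case Bayes risk efficiency is
\begin{align}\label{BRE}
\BRE(c)=\inf_{\pi}\frac{\BR(\pi,c)}{\BR_I(\pi,1)},
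\end{align}
where point masses are excluded.
By rescaling $\pi$, we see that \eqref{BRE} compares the Bayes estimator based on $N$ replications with the best estimator from Model 2 based on $cN$ replications, for any $N$.

In Section~\ref{sec:3}, we find the critical value of $c$. Put
\begin{align}\label{GL}
U=X(X^\top X)^{-1/2},\qquad\Gamma=U^\top\Omega U,\qquad\Lambda=(U^\top\Omega^{-1}U)^{-1},
\end{align}
let $\ell$ be the smallest eigenvalue of $\Lambda$, and define
\begin{align}\label{cstar}
c_*=c_*(X,\Omega)=\max_{d\neq0}\frac{4\,(d^\top\Gamma d)(d^\top\Lambda^{-1}d)}{(d^\top d+\ell\,d^\top\Lambda^{-1}d)^2}.
\end{align}
We prove that $\BRE(c)=0$ for $c<c_*$ and $\BRE(c)>0$ for $c>c_*$.
The value $c_*$ equals one exactly under \eqref{class}, and its maximum over designs is
\begin{align}\label{hk}
h(\kappa)=\begin{cases}
4\kappa^2/(1+\kappa)^2,&\kappa\leq1+\sqrt2,\\
(1+\kappa)^2/(1+2\kappa),&\kappa\geq1+\sqrt2.
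\end{cases}
\end{align}
This differs from \eqref{watson} in three ways.
Mild correlation has a first-order cost, since $h(\kappa)-1\sim\kappa-1$ as $\kappa\to1$.
Strong correlation costs twice as much, since $h(\kappa)/w(\kappa)\to2$ as $\kappa\to\infty$.
Moreover, the maximum is attained by designs for which OLSE and GLSE coincide.

The lower bound on $\BRE(c)$ in Section~\ref{sec:3} depends on $(X,\Omega)$, and in particular on $k$.
In Section~\ref{sec:4}, we prove the dimension-free bound
\begin{align}\label{free}
\BRE(c)\geq\frac12\left(1-\sqrt{2w(\kappa)/c}\right),\qquad c>2w(\kappa).
\end{align}
The prior $\pi_2$ is explicit, and its risk bound persists for sub-Gaussian errors.
In related work, \cite{MKLS94} and \cite{Lap96} studied decoding with a mismatched metric for random codes.
\cite{KC26} bounded correlations with sub-Gaussian vectors by a Gaussian Bayes risk integrated over all noise levels.
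In contrast, \eqref{free} concerns an arbitrary prior at a single noise level.

In Section~\ref{sec:5}, we show that the second-order behavior of \eqref{watson} returns on average over sample sizes.
For every $\pi$ and $T>0$,
\begin{align}\label{cum}
\int_0^T\BR_I(\pi,1/t)\,dt\leq\bar w(\kappa)\int_0^T\BR(\pi,1/t)\,dt,\qquad
\bar w(\kappa)=1+\frac{\kappa+1}{\kappa}(\sqrt\kappa-1)^2.
\end{align}
Here $\bar w(\kappa)-1\leq4\{w(\kappa)-1\}$, and no constant below $w(\kappa)$ is possible.
The closest earlier result is that of \cite{Ver10}, who expressed the integrated excess risk of a wrong prior as a relative entropy when the covariance matrix is correct.

Section~\ref{sec:2} collects the tools, and Section~\ref{sec:6} states what remains open.

\section{Preliminaries}\label{sec:2}
From now on the parameter is $\theta=(X^\top X)^{1/2}\beta$, so that the loss is the squared Euclidean distance in $\R^k$.
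The OLSE and GLSE of $\theta$ are
\begin{align*}
b=U^\top y\sim N_k(\theta,\sigma^2\Gamma),\qquad\tilde b=\Lambda U^\top\Omega^{-1}y\sim N_k(\theta,\sigma^2\Lambda).
\end{align*}
The statistic $\tilde b$ is sufficient in Model 1, and $b$ is sufficient in Model 2.
For a positive definite $\Sigma$, let $\|d\|_\Sigma^2=d^\top\Sigma^{-1}d$.
The standard normal distribution function is $\Phi$, and $\KL$ is the Kullback--Leibler divergence.

\begin{lem}\label{lem:mat}
We have $mI_k\leL\Lambda\leL\Gamma\leL MI_k$ and
\begin{align}\label{kant}
\Gamma+mM\Lambda^{-1}\leL(m+M)I_k.
\end{align}
Moreover, $\Gamma=\Lambda=aI_k$ if and only if $\Omega X=aX$.
\end{lem}
\begin{proof}
The middle inequality is the Gauss--Markov theorem, and the outer ones follow from $U^\top U=I_k$.
Multiplying the positive semidefinite matrix $(MI_n-\Omega)(\Omega-mI_n)\Omega^{-1}$ by $U^\top$ and $U$ gives \eqref{kant}.
The last claim follows from
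$U^\top(\Omega-aI_n)\Omega^{-1}(\Omega-aI_n)U=\Gamma-2aI_k+a^2\Lambda^{-1}$.
\end{proof}

Next we describe the estimators that Model 2 can produce.

\begin{defn}
Let $\MG$ be the set of maps $x:\R^k\to\R^k$ that agree almost everywhere with the gradient of a finite convex function.
A \emph{penalized OLSE} is an estimator $x(b)$ that minimizes $\|b-t\|^2+p(t)$ over $t$ for every $b$, where $p:\R^k\to(-\infty,\infty]$ is not identically $\infty$.
\end{defn}

For the connection between posterior means and penalized least squares, see \cite{Gri11}.
We shall use the fact that pointwise convergence of finite convex functions to a finite limit implies convergence of their gradients almost everywhere \citep[Theorems 24.5 and 25.5]{Roc70}.

\begin{lem}\label{lem:G}
(i) The set $\MG$ contains every penalized OLSE and every posterior mean of Model 2.
This includes improper $\pi_2$ whose marginal density is finite everywhere.\\
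(ii) $\BR_I(\pi,\sigma^2)=\inf_{x\in\MG}\E\|x(b)-\theta\|^2$, with the expectation taken in Model 1.
\end{lem}
\begin{proof}
(i) A penalized OLSE is a subgradient of $\sup_t[b^\top t-\{\|t\|^2+p(t)\}/2]$.
A posterior mean is the gradient of $\lambda\log\int\exp\{(b^\top t-\|t\|^2/2)/\lambda\}\,\pi_2(dt)$.
Both functions of $b$ are finite and convex.

(ii) Let $x=\nabla\psi$ have finite risk, so that $\E\|x(b)\|^2<\infty$.
Let $\psi^*$ be the convex conjugate of $\psi$, and for large $L$ put $\psi_L(b)=\sup_{\|t\|\leq L}\{b^\top t-\psi^*(t)\}$.
Almost everywhere, $\|\nabla\psi_L\|\leq L$, and $\nabla\psi_L=x$ wherever $\|x\|\leq L$.
By dominated convergence, the risk of $\nabla\psi_L$ tends to that of $x$.

The function $\psi_L$ is a pointwise limit of finite maxima $\max_j(b^\top t_j+a_j)$ with $\|t_j\|\leq L$.
Each maximum is the limit of $\lambda\log\sum_j\exp\{(b^\top t_j+a_j)/\lambda\}$ as $\lambda\downarrow0$.
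The gradient of the last function is the posterior mean of Model 2 for a prior on the points $t_j$.
All these gradients are bounded by $L$, so the risks converge in both limits.
\end{proof}

Two elementary bounds serve as benchmarks.

\begin{prop}\label{pr:easy}
(i) If $\pi$ is a nonsingular normal distribution, then $\BR_I(\pi,1)\leq w(\kappa)\BR(\pi,1)$.\\
(ii) For every $\pi$, $\BR_I(\pi,1)\leq\BR(\pi,\kappa)$.
\end{prop}
\begin{proof}
(i) Let $\pi=N_k(\mu,V)$.
Append to \eqref{glm} the observations $\sqrt mV^{-1/2}\mu=\sqrt mV^{-1/2}\theta+u'$, where $u'\sim N_k(0,mI_k)$ is independent of $u$.
The enlarged model has condition number $\kappa$.
Its GLSE is the Bayes estimator, and its OLSE is the posterior mean of Model 2 with $(\pi_2,\lambda)=(\pi,m)$.
Now apply \eqref{watson}.

(ii) Let $x_0$ be the posterior mean of Model 2 with $(\pi_2,\lambda)=(\pi,M)$.
Put $x(b)=\E[x_0(b+\xi)\mid b]$ with an independent $\xi\sim N_k(0,MI_k-\Gamma)$.
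The convex potential of $x_0$ lies between an affine function and $\|b\|^2/2$, so its average is finite and $x\in\MG$.
By Jensen's inequality, the risk of $x$ is at most the Bayes risk for an observation from $N_k(\theta,MI_k)$.
This is at most $\BR(\pi,\kappa)$ because $MI_k\leL\kappa\Lambda$.
\end{proof}

Finally, we quote three facts from filtering theory.
See \cite{FKK72} for (i) and (ii), and \cite{Dun70} for (iii).

\begin{lem}\label{lem:filter}
Let $\xi$ be a bounded random vector, $B_t$ an independent standard Brownian motion, and $\zeta_t=t\xi+\Sigma^{1/2}B_t$ with $\Sigma$ positive definite.
Write $\E_t$ and $\Cov_t$ for conditional moments given $(\zeta_s)_{s\leq t}$, or equivalently given $\zeta_t$.\\
(i) $W_t=\Sigma^{-1/2}(\zeta_t-\int_0^t\E_s[\xi]\,ds)$ is a standard Brownian motion.\\
(ii) For bounded $f$, $d\E_t[f(\xi)]=\Cov_t(f(\xi),\xi)\,\Sigma^{-1/2}dW_t$.\\
(iii) The mutual information of $\xi$ and $\zeta_1$ is $\frac12\int_0^1\E\|\xi-\E_t[\xi]\|_\Sigma^2\,dt$.
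\end{lem}

\section{The critical sample size factor}\label{sec:3}
\subsection{Theoretical results}
The main theorem identifies \eqref{cstar} as the critical factor.
Its positive half holds at every parameter value, and not only on average.
We write $\E_{\theta,\sigma^2}$ for expectation in \eqref{glm} with $\theta$ fixed.

\begin{thm}\label{thm:main}
(i) Let $c>c_*$.
There is a finite $C=C(X,\Omega,c)$ such that, for every estimator $\delta$ of $\theta$, some penalized OLSE $x$ satisfies
\begin{align}\label{pointwise}
\E_{\theta,1}\|x(b)-\theta\|^2\leq C\,\E_{\theta,c}\|\delta(y)-\theta\|^2\quad\text{for all }\theta\in\R^k.
\end{align}
In particular, $\BRE(c)\geq1/C$.\\
(ii) Let $0<c<c_*$.
Then $\BRE(c)=0$, even if \eqref{BRE} is restricted to finitely supported priors.
\end{thm}

Throughout this section, $\Sigma=c\Lambda$.
The following lemma shows that the points where an estimator has very small risk generate a packing by ellipsoids.
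It is a constrained risk inequality in the spirit of \cite{BL96}.

\begin{lem}\label{lem:pack}
Suppose that $R(\theta)=\E_{\theta,c}\|\delta(y)-\theta\|_\Sigma^2\in(0,\infty]$ for all $\theta$.
Then there are a nonempty closed set $\MT\subseteq\R^k$ and a function $r:\MT\to[0,\infty)$ with the following properties.\\
(i) $r(t)+r(t')\leq\|t-t'\|_\Sigma$ for distinct $t,t'\in\MT$.\\
(ii) For every $\theta$, some $t\in\MT$ satisfies $\|\theta-t\|_\Sigma^2+\Phi(-r(t))\leq98R(\theta)$.
\end{lem}
\begin{proof}
All probabilities in this proof refer to $\sigma^2=c$, and all distances to $\|\cdot\|_\Sigma$.
By the Neyman--Pearson lemma, every event $A$ satisfies
\begin{align}\label{NP}
P_t(A)\geq\Phi(a)\quad\Longrightarrow\quad P_\theta(A)\geq\Phi(a-\|\theta-t\|_\Sigma).
\end{align}
Likewise, the two error probabilities of any test between points $\theta,t$ at distance $D$ sum to at least $2\Phi(-D/2)$.
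Applying this to the test that selects the point nearer to $\delta$ gives $R(\theta)+R(t)\geq D^2\Phi(-D/2)/2$.
Since $\Phi(-3/2)>1/16$,
\begin{align}\label{two}
\|\theta-t\|_\Sigma\leq3\quad\Longrightarrow\quad\|\theta-t\|_\Sigma^2\leq32\{R(\theta)+R(t)\}.
\end{align}

Let $S=\{\theta:R(\theta)<1/64\}$, which may be empty.
By \eqref{two}, two points of $S$ are at distance less than $1$ or more than $3$.
Hence $S$ splits into countably many clusters $S_i$, with distances below $1$ within a cluster and above $3$ between clusters.
The function $R$ is lower semicontinuous by Fatou's lemma, so its infimum over the bounded set $S_i$ is positive.
Choose $t_i\in S_i$ with $R(t_i)\leq2\inf_{S_i}R$, and define $r_i$ by $\Phi(-r_i)=R(t_i)$.
Then $r_i>2$.

The events $A_i=\{\|\delta-t_i\|_\Sigma<1\}$ are disjoint, and Markov's inequality gives $P_{t_i}(A_i)\geq\Phi(r_i)$.
For $j\neq i$, \eqref{NP} therefore yields
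\begin{align*}
\Phi(r_i-\|t_i-t_j\|_\Sigma)\leq P_{t_j}(A_i)\leq1-P_{t_j}(A_j)\leq\Phi(-r_j).
\end{align*}
Thus $r_i+r_j\leq\|t_i-t_j\|_\Sigma$.
The open ellipsoids $E_i=\{\theta:\|\theta-t_i\|_\Sigma<r_i\}$ are disjoint, and $S_i\subseteq E_i$.
Let $\MT$ consist of the centers $t_i$, with $r(t_i)=r_i$, and of all points outside $\bigcup_iE_i$, with $r=0$.
This set is closed and satisfies (i).

It remains to check (ii).
If $\theta\notin\bigcup_iE_i$, take $t=\theta$ and use $R(\theta)\geq1/64$.
If $\theta\in E_i$, take $t=t_i$ and put $D=\|\theta-t_i\|_\Sigma$.
Either $\theta\in S_i$ or $\theta\notin S$, so $\Phi(-r_i)=R(t_i)\leq2R(\theta)$.
When $D\leq3$, \eqref{two} gives $D^2\leq96R(\theta)$.
When $D>3$, \eqref{NP} gives $P_\theta(A_i)\geq1/2$, whence $R(\theta)\geq(D-1)^2/2\geq2D^2/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If the risk of $\delta$ vanishes somewhere, then $\delta$ is constant almost everywhere, and a constant is a penalized OLSE.
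Otherwise, take $\MT$ and $r$ from Lemma~\ref{lem:pack}.

For $d\neq0$, the definition of $\ell$ and the assumption $c>c_*$ give
\begin{align*}
\|d\|^2\geq c\ell\|d\|_\Sigma^2,\qquad\|d\|^2+c\ell\|d\|_\Sigma^2>2\|d\|_\Sigma\|\Gamma^{1/2}d\|.
\end{align*}
By compactness of the unit sphere, there are $\tau\in(0,c\ell)$ and $\eta>0$, depending only on $(X,\Omega,c)$, such that for all $d$,
\begin{align}\label{tau}
\begin{aligned}
\|d\|^2-\tau\|d\|_\Sigma^2&\geq4\eta\,\|d\|_\Sigma\|\Gamma^{1/2}d\|,\\
\|d\|^2+\tau\|d\|_\Sigma^2&\geq(2+4\eta)\|d\|_\Sigma\|\Gamma^{1/2}d\|.
\end{aligned}
\end{align}
Define the penalized OLSE
\begin{align}\label{power}
x(b)\in\operatorname*{argmin}_{t\in\MT}\left\{\|b-t\|^2-\tau r(t)^2\right\}.
\end{align}
Lemma~\ref{lem:pack}-(i) shows that $r$ is $1$-Lipschitz for $\|\cdot\|_\Sigma$.
Since $\tau<c\ell$, the objective is continuous and coercive, and the minimum is attained.

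Fix $\theta$, let $t$ be the point given by Lemma~\ref{lem:pack}-(ii), and write
\begin{align*}
r_0=r(t),\qquad d=x(b)-t,\qquad D=\|d\|_\Sigma.
\end{align*}
Suppose that $d\neq0$.
Then $0\leq r(x(b))\leq D-r_0$, so $\alpha=r_0/D\in[0,1]$.
Comparing $x(b)$ with $t$ in \eqref{power} and using \eqref{tau}, we get
\begin{align*}
2d^\top(b-t)&\geq\|d\|^2-\tau\{(D-r_0)^2-r_0^2\}\\
&=(1-\alpha)(\|d\|^2-\tau D^2)+\alpha(\|d\|^2+\tau D^2)\\
&\geq(2r_0+4\eta D)\|\Gamma^{1/2}d\|\\
&\geq2\{(1+\eta)r_0+\eta D\}\|\Gamma^{1/2}d\|.
\end{align*}
Put $\chi=\|\Gamma^{-1/2}(b-\theta)\|$.
The Cauchy--Schwarz and triangle inequalities now give
\begin{align}\label{Dbound}
\eta D\leq\|\Gamma^{-1/2}(\theta-t)\|+\{\chi-(1+\eta)r_0\}_+,
\end{align}
and this also holds when $d=0$.

For $\sigma^2=1$, $\chi^2$ is chi-squared with $k$ degrees of freedom. Hence
\begin{align*}
\E\{\chi-(1+\eta)r_0\}_+^2\leq C_1(1+r_0)^ke^{-(1+\eta)^2r_0^2/2}\leq C_2\,\Phi(-r_0),
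\end{align*}
with constants depending only on $k$ and $\eta$.
By \eqref{Dbound} and the equivalence of norms,
\begin{align*}
\E_{\theta,1}\|x(b)-\theta\|^2\leq C_3\{\|\theta-t\|_\Sigma^2+\Phi(-r_0)\}\leq98C_3R(\theta),
\end{align*}
where $C_3$ depends only on $(X,\Omega,c)$.
This proves \eqref{pointwise}.
To bound $\BRE(c)$, take $\delta$ to be the Bayes estimator, integrate over $\pi$, and use Lemma~\ref{lem:G}.

\medskip
(ii) We construct finitely many observations and correct decisions that no member of $\MG$ can reproduce together.
Let $\psi$ be convex, let $b_0,\ldots,b_J$ be points of differentiability, and put $x_j=\nabla\psi(b_j)$ and $x_{J+1}=x_0$.
Summing $b_j^\top(x_{j+1}-x_j)\leq\psi^*(x_{j+1})-\psi^*(x_j)$ gives the cyclic monotonicity inequality \citep[Section 24]{Roc70}
\begin{align}\label{cyc}
\sum_{j=0}^Jb_j^\top(x_{j+1}-x_j)\leq0.
\end{align}

Let $v$ attain the maximum in \eqref{cstar}, and let $v_*$ be an eigenvector of $\Lambda$ for $\ell$.
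Normalize them by $\|v\|_\Sigma=\|v_*\|_\Sigma=1$, and take $v_*=v$ if $k=1$.
Then $v^\top\Lambda^{-1}v=c$ and $\|v_*\|^2=c\ell$, so $c<c_*$ reads $2\|\Gamma^{1/2}v\|>\|v\|^2+\|v_*\|^2$.
Choose $s\in(0,1)$ such that
\begin{align*}
\Delta=2s\|\Gamma^{1/2}v\|-\|v\|^2-\|v_*\|^2>0.
\end{align*}
By finely subdividing a smooth arc on the ellipsoid $\{\|\cdot\|_\Sigma=1\}$, we find distinct points $v=v_1,\ldots,v_J=v_*$ on it with $\sum_{j=1}^{J-1}\|v_{j+1}-v_j\|^2<\Delta$.
If $v=v_*$, we take $J=1$. Put
\begin{align*}
v_0=v_{J+1}=0,\qquad b_0=\frac{s\,\Gamma v}{\|\Gamma^{1/2}v\|},\qquad b_j=v_j\quad(1\leq j\leq J).
\end{align*}
Then $\|b_0\|_\Gamma=s$, and expanding the squares gives
\begin{align}\label{viol}
2\sum_{j=0}^Jb_j^\top(v_{j+1}-v_j)=\Delta-\sum_{j=1}^{J-1}\|v_{j+1}-v_j\|^2>0.
\end{align}
Fix $a\in(s,1)$.
Choose $\ve>0$ so small that the left side of \eqref{viol} stays positive when each $b_j$ and $v_j$ is moved by at most $\ve$, and that $\|z-b_0\|<\ve$ implies $\|z\|_\Gamma<a$.

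For large $L$, put $p=e^{-a^2L^2/2}$.
Let $\pi_L$ give mass $p$ to each of $Lv_1,\ldots,Lv_J$ and mass $1-Jp$ to the origin.
Let $O_j$ be the open Euclidean ball with center $Lb_j$ and radius $\ve L$.
For every $x\in\MG$, there is a $j\in\{0,\ldots,J\}$ with
\begin{align*}
\|x(b)-Lv_j\|>\ve L\quad\text{for almost all }b\in O_j.
\end{align*}
Otherwise we could pick one point from each ball and contradict \eqref{cyc}.

For $\sigma^2=1$ and large $L$, each event $\{\theta=Lv_j,\ b\in O_j\}$ has probability at least $p/2$.
For $j\geq1$, this holds because $O_j$ is centered at $Lv_j$ and its radius tends to infinity.
For $j=0$, the density of $N_k(0,\Gamma)$ on $O_0$ is at least a constant times $p$, and the volume of $O_0$ tends to infinity.
Therefore
\begin{align}\label{low}
\BR_I(\pi_L,1)\geq\ve^2L^2p/2.
\end{align}

For $\sigma^2=c$, we have $\tilde b\sim N_k(\theta,\Sigma)$.
Estimate $\theta$ by $0$ if $\|\tilde b\|_\Sigma<(1+a)L/2$, and otherwise by the nearest of $Lv_1,\ldots,Lv_J$.
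Since $a<(1+a)/2<1$, the probability of an error is $o(p)$ given $\theta=0$ and $o(1)$ given $\theta=Lv_j$, $j\geq1$.
The loss is $O(L^2)$, so $\BR(\pi_L,c)=o(L^2p)$.
Together with \eqref{low}, this gives $\BRE(c)=0$.
\end{proof}

\begin{rem}
(i) The threshold $c_*$ is the same for every positive definite quadratic loss, including the loss $\|\delta-\beta\|^2$ in the Bayes risk efficiency of \cite{Muk25}.\\
(ii) Since \eqref{pointwise} holds at each $\theta$, it also compares minimax risks over any parameter set.\\
(iii) The decision regions of \eqref{power} form a power diagram \citep{Aur87}.
\end{rem}

The theorem turns the condition \eqref{class} into a dichotomy.

\begin{cor}\label{cor:dich}
If \eqref{class} holds, then $c_*=1$ and $\BRE(1)=1$.
Otherwise $c_*>1$ and $\BRE(1)=0$.
\end{cor}
\begin{proof}
Under \eqref{class}, $\Gamma=\Lambda=aI_k$ and $b=\tilde b$.
Thus $c_*=1$, and Model 2 with $(\pi_2,\lambda)=(\pi,a)$ gives the Bayes estimator.
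In general, $\ell\,d^\top\Lambda^{-1}d\leq1$ for unit vectors $d$, so
\begin{align*}
c_*\geq(d^\top\Gamma d)(d^\top\Lambda^{-1}d)\geq(d^\top\Lambda d)(d^\top\Lambda^{-1}d)\geq1.
\end{align*}
If $c_*=1$, equality holds throughout for every $d$.
This forces $\Lambda=\ell I_k$ and $\Gamma=\Lambda$, which is \eqref{class} by Lemma~\ref{lem:mat}.
\end{proof}

The next corollary gives the sharp counterpart of \eqref{watson}.

\begin{cor}\label{cor:h}
For every $X$, $c_*(X,\Omega)\leq h(\kappa)$.
Equality holds if the column space of $X$ contains eigenvectors of $\Omega$ for both $m$ and $M$.
Moreover, $h(\kappa)>w(\kappa)$ for $\kappa>1$.
\end{cor}
\begin{proof}
For a unit vector $d$, put $z=m\,d^\top\Lambda^{-1}d\in[1/\kappa,1]$.
By \eqref{kant} and $\ell\geq m$, the ratio in \eqref{cstar} is at most
\begin{align*}
F(z)=\frac{4z(1+\kappa-\kappa z)}{(1+z)^2}.
\end{align*}
The sign of $F'(z)$ is that of $1+\kappa-(1+3\kappa)z$.
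Hence the maximum over $[1/\kappa,1]$ is at $z=\max\{1/\kappa,(1+\kappa)/(1+3\kappa)\}$, which gives \eqref{hk}.

If the column space contains both eigenvectors, then $\ell=m$.
Unit vectors $Ud$ in their span give equality in \eqref{kant} and realize every $z\in[1/\kappa,1]$.
Finally, $z=(1+\kappa)/(2\kappa)$ gives $F(z)=4w(\kappa)/(1+z)^2>w(\kappa)$ when $\kappa>1$.
\end{proof}

\subsection{Applications}
We evaluate $c_*$ in the two models for which \cite{Muk25} examined the equality of BLEs.

\begin{exam}[\textbf{Rao's mixed-effects model}]
Let $\Omega=I_n+X\bar\Gamma X^\top+Z\bar\Delta Z^\top$, where $X^\top Z=0$ and $\bar\Gamma,\bar\Delta$ are positive semidefinite.
Then OLSE equals GLSE, and
\begin{align*}
\Gamma=\Lambda=I_k+(X^\top X)^{1/2}\bar\Gamma(X^\top X)^{1/2}.
\end{align*}
Corollary~\ref{cor:h}, applied to the pair $(I_k,\Gamma)$, gives $c_*=h(\kappa_0)$, where $\kappa_0$ is the condition number of $\Gamma$.
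In particular, $c_*$ does not depend on $\bar\Delta$.

For equicorrelated errors $\Omega=I_n+\gamma1_n1_n^\top$ with $\gamma>0$, and a design containing an intercept and at least one other regressor, we obtain $c_*=h(1+n\gamma)\sim n\gamma/2$ as $n\to\infty$.
Here $b$ is sufficient, so the entire loss comes from the shape that Model 2 imposes on the estimator.
\end{exam}

\begin{exam}[\textbf{Spatial error model}]
Place an even number of regions on a circle, and let the weight matrix $W$ give weight $1/2$ to each neighbor.
For $0<\rho<1$, we have $\Omega=(I_n-\rho W)^{-2}$ and $\kappa=(1+\rho)^2/(1-\rho)^2$.
If the design contains the constant and alternating vectors, then $c_*=h(\kappa)$.
Table~\ref{tab} lists some values.
At $\rho=0.05$, Watson's bound allows for $1\%$ more replications, whereas the critical increase is $21\%$.
\end{exam}

\begin{table}[ht]
\centering
\caption{Watson's bound and the critical factor in the spatial error model}\label{tab}
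\begin{tabular}{crrr}
\toprule
$\rho$&$\kappa$&$w(\kappa)$&$h(\kappa)$\\
\midrule
0.05&1.222&1.010&1.209\\
0.20&2.250&1.174&1.917\\
0.50&9.000&2.778&5.263\\
0.80&81.000&20.753&41.252\\
\bottomrule
\end{tabular}
\end{table}

\section{A dimension-free bound}\label{sec:4}
The proof of Theorem~\ref{thm:main}-(i) relies on the tail of a chi-squared variable, so its constant deteriorates with $k$.
We now construct a prior for Model 2 whose performance does not depend on the dimension.

Again let $\Sigma=c\Lambda$.
Let $q_\theta$ be the density of $N_k(\theta,\Sigma)$, and put
\begin{align*}
q_\pi=\int q_t\,\pi(dt),\qquad\iota(\theta)=\KL(q_\theta\|q_\pi).
\end{align*}
By convexity, $0\leq\iota(\theta)\leq\frac12\int\|\theta-t\|_\Sigma^2\,\pi(dt)$.
The integral $\int\iota\,d\pi$ is the mutual information of $\theta$ and $\tilde b$ when $\sigma^2=c$.
We shall use the Gibbs variational inequality
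\begin{align}\label{gibbs}
\log\int e^f\,d\pi\geq\int f\,d\nu-\KL(\nu\|\pi).
\end{align}
The key is the following inequality, which holds for every prior.

\begin{lem}\label{lem:key}
For every $\theta\in\R^k$,
\begin{align*}
\int\exp\left\{\frac{\iota(t)}2-\frac{\|t-\theta\|_\Sigma^2}4\right\}\pi(dt)\leq\exp\left\{-\frac{\iota(\theta)}2\right\}.
\end{align*}
\end{lem}
\begin{proof}
After an affine change of variables, we may assume that $\theta=0$ and $\Sigma=I_k$.
Let $\nu$ be a probability measure with bounded support and $\KL(\nu\|\pi)<\infty$.
Apply Lemma~\ref{lem:filter} with $\xi\sim\nu$.
Let $I$ be the mutual information of $\xi$ and $\zeta_1$, and let $\nu_1$ be the conditional law of $\xi$ at time one.
The chain rule for $\KL$ and data processing give
\begin{align}
\E[\KL(\nu_1\|\pi)]&=I+\KL(\nu\|\pi),\label{k1}\\
\int\iota\,d\nu&=I+\KL(q_\nu\|q_\pi)\leq I+\KL(\nu\|\pi).\label{k2}
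\end{align}
Since $W_1=B_1+\int_0^1(\xi-\E_s[\xi])\,ds$, Lemma~\ref{lem:filter}-(iii) gives
\begin{align}\label{k3}
\E[\xi^\top W_1]=\int_0^1\E\|\xi-\E_s[\xi]\|^2\,ds=2I.
\end{align}
The vector $W_1$ is standard normal and is determined by $(\zeta_s)_{s\leq1}$.
Applying \eqref{gibbs} with $\nu_1$, and then \eqref{k1} and \eqref{k3}, we obtain
\begin{align}
-\iota(0)&=\E\left[\log\int e^{t^\top W_1-\|t\|^2/2}\,\pi(dt)\right]\notag\\
&\geq\E\left[\xi^\top W_1-\tfrac12\|\xi\|^2\right]-\E[\KL(\nu_1\|\pi)]
=I-\tfrac12\E\|\xi\|^2-\KL(\nu\|\pi).\label{k4}
\end{align}
Eliminating $I$ from \eqref{k2} and \eqref{k4} yields
\begin{align*}
\int f\,d\nu-\KL(\nu\|\pi)\leq-\frac{\iota(0)}2,\qquad f(t)=\frac{\iota(t)}2-\frac{\|t\|^2}4.
\end{align*}
Take $\nu$ proportional to $e^f\pi$ on a large ball.
The left side is then the logarithm of the integral of $e^f$ over that ball.
Letting the radius tend to infinity proves the lemma.
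\end{proof}

\begin{thm}\label{thm:free}
Let $c>2w(\kappa)$.
Let $x$ be the posterior mean of Model 2 with
\begin{align*}
\lambda=\sqrt{2c\,mM},\qquad\pi_2(dt)=e^{\iota(t)/2}\,\pi(dt),
\end{align*}
where $\pi_2$ need not be proper.
Then $x\in\MG$, and for $\sigma^2=1$,
\begin{align}\label{free2}
\E\|x(b)-\theta\|^2\leq\frac{2}{1-\sqrt{2w(\kappa)/c}}\,\BR(\pi,c).
\end{align}
Hence \eqref{free} holds.
The bound \eqref{free2} remains valid if the errors on its left side satisfy only $\E[e^{a^\top u}\mid\theta]\leq e^{a^\top\Omega a/2}$ for all $a\in\R^n$.
\end{thm}
\begin{proof}
Put $\ve=1-(m+M)/\lambda=1-\sqrt{2w(\kappa)/c}>0$.
By \eqref{kant}, every $d\in\R^k$ satisfies
\begin{align}\label{expo}
\frac{d^\top\Gamma d}{2\lambda^2}-\frac{(1-\ve)\|d\|^2}{2\lambda}
=\frac{d^\top\Gamma d-(m+M)\|d\|^2}{2\lambda^2}\leq-\frac{\|d\|_\Sigma^2}4.
\end{align}
In particular, $\|d\|^2/(2\lambda)\geq\|d\|_\Sigma^2/4$.
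By Lemma~\ref{lem:key}, the marginal density of Model 2 is therefore finite everywhere, and $x\in\MG$.

Fix $\theta$ and put $z=b-\theta=U^\top u$.
Then $\E[e^{d^\top z}\mid\theta]\leq e^{d^\top\Gamma d/2}$ for all $d$, which also implies $\E[z\mid\theta]=0$.
The posterior of Model 2 is proportional to $L(t)\pi_2(dt)$, where
\begin{align*}
L(t)=\exp\left\{\frac{z^\top(t-\theta)}\lambda-\frac{\|t-\theta\|^2}{2\lambda}\right\}.
\end{align*}
Jensen's inequality for this posterior gives
\begin{align}\label{split}
\frac{\ve\|x(b)-\theta\|^2}{2\lambda}\leq\log\int e^{\ve\|t-\theta\|^2/(2\lambda)}L(t)\,\pi_2(dt)-\log\int L(t)\,\pi_2(dt).
\end{align}
We take expectations given $\theta$.
By Jensen's inequality, \eqref{expo}, and Lemma~\ref{lem:key}, the first logarithm has expectation at most $-\iota(\theta)/2$.
For the second, apply \eqref{gibbs} with a probability measure $\nu_\theta$ that has finite second moments and does not depend on $z$.
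The result is
\begin{align}\label{cond}
\frac{\ve\,\E[\|x(b)-\theta\|^2\mid\theta]}{2\lambda}
\leq-\frac{\iota(\theta)}2+\int\left\{\frac{\|t-\theta\|^2}{2\lambda}-\frac{\iota(t)}2\right\}\nu_\theta(dt)+\KL(\nu_\theta\|\pi).
\end{align}

To choose $\nu_\theta$, draw $\theta\sim\pi$ and $\tilde b\sim q_\theta$, and then draw $\theta'$ from the posterior given $\tilde b$.
Let $\nu_\theta$ be the law of $\theta'$ given $\theta$.
Then $\theta'\sim\pi$ and $\E\|\theta'-\theta\|^2=2\BR(\pi,c)$.
By data processing, $\E[\KL(\nu_\theta\|\pi)]\leq\int\iota\,d\pi$.
When \eqref{cond} is integrated over $\pi$, the terms containing $\iota$ cancel, and the right side is at most $\BR(\pi,c)/\lambda$.
This is \eqref{free2}.
\end{proof}

\begin{rem}
(i) The splitting \eqref{split} is a standard device for tempered posteriors; see, for example, \cite{Zha06}.
Such arguments usually leave a divergence term in the bound.
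Here the factor $e^{\iota/2}$ and Lemma~\ref{lem:key} remove it.\\
(ii) For $\nu=\pi$, \eqref{k4} says that $\KL(q_0\|q_\nu)\leq\KL(q_\nu\|q_0)$.
This special case also follows from the Gaussian convexity in Theorem 1 of \cite{Che23}.
\end{rem}

Let $c_\infty(\kappa)$ be the infimum of those $c$ for which $\BRE(c)$ is bounded away from zero uniformly over all $n$, $k$, $X$, and $\Omega$ with condition number $\kappa$.

\begin{cor}\label{cor:inf}
For every $\kappa\geq1$,
\begin{align*}
h(\kappa)\leq c_\infty(\kappa)\leq\min\{\kappa,2w(\kappa)\}\leq h(\kappa)+\sqrt2-1.
\end{align*}
In particular, the factor $2$ in the condition $c>2w(\kappa)$ cannot be replaced by a smaller constant.
\end{cor}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:main}-(ii) and Corollary~\ref{cor:h}.
The second follows from Proposition~\ref{pr:easy}-(ii) and Theorem~\ref{thm:free}.
For $\kappa\leq1+\sqrt2$, the gap $\kappa-h(\kappa)=\kappa(\kappa-1)^2/(\kappa+1)^2$ is increasing.
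For $\kappa\geq1+\sqrt2$, the gap $2w(\kappa)-h(\kappa)=(1+\kappa)^2/\{2\kappa(1+2\kappa)\}$ is decreasing.
Both equal $\sqrt2-1$ at $\kappa=1+\sqrt2$.
\end{proof}

\section{Bayes risk integrated over sample sizes}\label{sec:5}
The unfavorable priors of Section~\ref{sec:3} are tailored to one sample size.
The next theorem shows that no prior can be so unfavorable on average.

\begin{thm}\label{thm:cum}
The inequality \eqref{cum} holds for every $X$, $\Omega$, $\pi$, and $T>0$.
\end{thm}

The constant comes from a trace inequality.

\begin{lem}\label{lem:trace}
For every positive semidefinite $C\in\R^{k\times k}$,
\begin{align*}
\tr(\Gamma C\Lambda^{-2}C)\leq\bar w(\kappa)\,\tr(C\Lambda^{-1}C).
\end{align*}
\end{lem}
\begin{proof}
The case $\kappa=1$ is clear.
Otherwise, rescale $\Omega$ so that $m=1$ and $M=\kappa$.
The matrices $P=(\kappa\Lambda^{-1}-I_k)/(\kappa-1)$ and $Q=I_k-P$ are positive semidefinite, and $\Lambda^{-1}=P+Q/\kappa$.
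Convexity of the square and \eqref{kant} give
\begin{align*}
\Lambda^{-2}\leL P+Q/\kappa^2,\qquad\Gamma\leL P+\kappa Q.
\end{align*}
Put $a_1=\tr(PCPC)$, $a_2=\tr(PCQC)$, and $a_3=\tr(QCQC)$.
These numbers are nonnegative, and $a_2^2\leq a_1a_3$ by the Cauchy--Schwarz inequality for $C^{1/2}PC^{1/2}$ and $C^{1/2}QC^{1/2}$.
Hence
\begin{align*}
\tr(C\Lambda^{-1}C)&=a_1+(1+\kappa^{-1})a_2+\kappa^{-1}a_3\geq\frac{(1+\sqrt\kappa)^2}\kappa\,a_2,\\
\tr(\Gamma C\Lambda^{-2}C)&\leq a_1+(\kappa+\kappa^{-2})a_2+\kappa^{-1}a_3
=\tr(C\Lambda^{-1}C)+\frac{(\kappa-1)^2(\kappa+1)}{\kappa^2}\,a_2.
\end{align*}
Substituting the first bound into the second gives the claim.
\end{proof}

A posterior distribution maximizes the expected log likelihood minus the divergence from the prior.
We replace that divergence by the Bregman divergence of the integrated Bayes risk itself, and then use a potential argument of the kind common in sequential prediction \citep{CL06}.

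\begin{proof}[Proof of Theorem~\ref{thm:cum}]
Write $\bar w=\bar w(\kappa)$.
In the first three steps, $\pi$ gives positive mass to each of finitely many distinct points $\theta_1,\ldots,\theta_J$.

\medskip
\noindent\emph{Step 1: the divergence.}
For a probability vector $\nu$ on these points, put
\begin{align*}
G(\nu)=\int_0^\infty\BR(\nu,1/s)\,ds.
\end{align*}
If $\phi_j$ is the density of $N_k(\theta_j,\Lambda/s)$, then
\begin{align}\label{BRnu}
\BR(\nu,1/s)=\int\frac{\sum_{i<j}\nu_i\nu_j\phi_i\phi_j\|\theta_i-\theta_j\|^2}{\sum_j\nu_j\phi_j}
=\sum_j\nu_j\|\theta_j\|^2-\int\frac{\|\sum_j\nu_j\phi_j\theta_j\|^2}{\sum_j\nu_j\phi_j}.
\end{align}
The first integrand is at most a constant times $\sum_{i<j}\min(\phi_i,\phi_j)$, whose integral decays exponentially in $s$.
The same bound holds for each of its derivatives in $\nu$, locally uniformly in the interior of the simplex.
Thus $G$ is continuous on the simplex and smooth in its interior.

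Fix an interior point $\nu$.
Let $\Cov_s$ be as in Lemma~\ref{lem:filter}, with $\xi\sim\nu$ and $\Sigma=\Lambda$.
Since $\zeta_s/s\to\xi$, part (ii) of that lemma and the It\^o isometry give
\begin{align}\label{covid}
\Cov_\nu(f,g)=\int_0^\infty\E\left[\Cov_s(f,\xi)\Lambda^{-1}\Cov_s(\xi,g)\right]ds
\end{align}
for all functions $f,g$ of $\xi$.
Every tangent vector of the simplex has the form $f\nu=(f(\theta_j)\nu_j)_j$ with $\E_\nu[f]=0$.
Along a line in $(A,a)$, the second derivative of $\|A\|^2/a$ is $2\|A'-a'A/a\|^2/a$.
Applying this to the last expression in \eqref{BRnu}, we find
\begin{align}\label{hess}
-G''(\nu)[f\nu,f\nu]=2H_\nu(f),\qquad H_\nu(f)=\int_0^\infty\E\|\Cov_s(\xi,f)\|^2\,ds.
\end{align}
By \eqref{covid}, $H_\nu(f)\geq m\,\E_\nu[f^2]$.
Define
\begin{align*}
D(\nu)=G(\pi)+G'(\pi)[\nu-\pi]-G(\nu).
\end{align*}
Then $D\geq0$ and $D(\pi)=0$.
Moreover, $D(\nu)-2m\sum_j\nu_j\log\nu_j$ is convex, because the second derivative of $\sum_j\nu_j\log\nu_j$ in the direction $f\nu$ is $\E_\nu[f^2]$.

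\medskip
\noindent\emph{Step 2: the potential.}
For $t\in\R$ and $Y\in\R^k$, let
\begin{align}\label{pot}
\psi(t,Y)=\max_\nu\left\{\sum_j\nu_j\left(Y^\top\theta_j-\frac t2\|\theta_j\|^2\right)-\frac{\bar w}2D(\nu)\right\}.
\end{align}
The entropy has infinite slope at the boundary of the simplex.
So the last observation of Step 1 shows that the maximizer $\nu=\nu(t,Y)$ is unique and interior.
It is smooth by \eqref{hess} and the implicit function theorem.
The function $\psi$ is convex in $Y$, and, with $\nabla$ acting on $Y$,
\begin{align}\label{env}
\psi(0,0)=0,\qquad\nabla\psi=\E_\nu[\xi],\qquad\partial_t\psi=-\tfrac12\{\|\nabla\psi\|^2+\tr\,\Cov_\nu(\xi)\}.
\end{align}

Fix $e\in\R^k$, and let $f\nu$ be the derivative of $\nu(t,Y)$ as $Y$ moves in the direction $e$.
Differentiate the first-order condition of \eqref{pot} and test it against $f\nu$.
This gives
\begin{align*}
q:=e^\top(\nabla^2\psi)e=\Cov_\nu(e^\top\xi,f)=\bar wH_\nu(f).
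\end{align*}
Write $C_s=\Cov_s(\xi)$.
By \eqref{covid} and the Cauchy--Schwarz inequality,
\begin{align*}
q^2\leq H_\nu(f)\int_0^\infty\E\|\Lambda^{-1}C_se\|^2\,ds=\frac q{\bar w}\int_0^\infty\E[e^\top C_s\Lambda^{-2}C_se]\,ds.
\end{align*}
Thus $\nabla^2\psi\leL\bar w^{-1}\int_0^\infty\E[C_s\Lambda^{-2}C_s]\,ds$.
Lemma~\ref{lem:trace} and \eqref{covid} now yield
\begin{align}\label{super}
\tr(\Gamma\nabla^2\psi)\leq\int_0^\infty\E[\tr(C_s\Lambda^{-1}C_s)]\,ds=\tr\,\Cov_\nu(\xi).
\end{align}

\medskip
\noindent\emph{Step 3: the risk.}
Let $\theta\sim\pi$ and $y_t=tU\theta+\Omega^{1/2}B_t$, where $B_t$ is an independent standard Brownian motion in $\R^n$.
Put $Y_t=U^\top y_t$ and $x_t=\nabla\psi(t,Y_t)$.
The vector $y_t/t$ follows Model 1 with $\sigma^2=1/t$, and $x_t$ is a member of $\MG$ evaluated at $b=Y_t/t$.
Since $\nabla\psi$ is bounded, It\^o's formula, \eqref{env}, and \eqref{super} give
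\begin{align}
\E[\psi(T,Y_T)]&=\int_0^T\E\left[\partial_t\psi+\theta^\top x_t+\tfrac12\tr(\Gamma\nabla^2\psi)\right]dt\notag\\
&\leq\frac T2\E\|\theta\|^2-\frac12\int_0^T\E\|x_t-\theta\|^2\,dt.\label{ito}
\end{align}

For a lower bound, substitute into \eqref{pot} the true posterior $\pi_T$ of $\theta$ given $y_T$.
Because $\E[Y_T^\top\theta]=T\,\E\|\theta\|^2$, we get
\begin{align}\label{lower}
\E[\psi(T,Y_T)]\geq\frac T2\E\|\theta\|^2-\frac{\bar w}2\E[D(\pi_T)].
\end{align}
We have $\E[\pi_T]=\pi$.
Also, precisions add under sequential updating, so $\E[\BR(\pi_T,1/s)]=\BR(\pi,1/(T+s))$.
Hence
\begin{align*}
\E[D(\pi_T)]=G(\pi)-\E[G(\pi_T)]=\int_0^T\BR(\pi,1/t)\,dt.
\end{align*}
Combining this with \eqref{ito}, \eqref{lower}, and Lemma~\ref{lem:G} proves \eqref{cum} for finitely supported priors.

\medskip
\noindent\emph{Step 4: general priors.}
For $\theta\sim\pi$, choose finitely valued $\theta^{(i)}$ with $\theta^{(i)}\to\theta$ and $\|\theta^{(i)}\|\leq\|\theta\|$ almost surely.
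Let $\pi^{(i)}$ be their laws.
Both $\BR(\pi^{(i)},\sigma^2)$ and $\BR_I(\pi^{(i)},\sigma^2)$ are at most $\E\|\theta\|^2$.

The infima defining $\BR$ and $\BR_I$ may be restricted to bounded estimators, by truncation and by the proof of Lemma~\ref{lem:G}, respectively.
The risk of a bounded estimator is continuous in $(\theta,\sigma^2)$ and grows at most quadratically in $\theta$.
So both infima are upper semicontinuous, hence measurable, in $\sigma^2$, and
\begin{align}\label{usc}
\limsup_i\BR(\pi^{(i)},\sigma^2)\leq\BR(\pi,\sigma^2).
\end{align}

Next, along a subsequence, choose $x^{(i)}\in\MG$ whose risks under $\pi^{(i)}$ converge to $\liminf_i\BR_I(\pi^{(i)},\sigma^2)$.
On each ball, the marginal densities of $b$ are bounded below uniformly in $i$.
Hence the $x^{(i)}$ are bounded in $L^2$ on each ball.
If $x$ is the gradient of a convex function and $x(b)\neq0$, monotonicity gives $\|x(b')\|\geq\|x(b)\|/3$ for almost all $b'$ in the unit ball centered at $b+2x(b)/\|x(b)\|$.
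The $x^{(i)}$ are therefore locally uniformly bounded.
By the Arzel\`a--Ascoli theorem, a subsequence of their potentials, normalized at the origin, converges to a finite convex function.
The gradients converge almost everywhere, and Fatou's lemma gives
\begin{align}\label{lsc}
\BR_I(\pi,\sigma^2)\leq\liminf_i\BR_I(\pi^{(i)},\sigma^2).
\end{align}
By \eqref{usc}, \eqref{lsc}, and Fatou's lemma on $(0,T)$, the inequality \eqref{cum} passes from $\pi^{(i)}$ to $\pi$.
\end{proof}

\begin{rem}
(i) No constant below $w(\kappa)$ can replace $\bar w(\kappa)$.
For $\kappa>1$, let $k=1$ and let $X$ be the sum of unit eigenvectors for $m$ and $M$.
Then $\Gamma=w(\kappa)\Lambda$ and $\BR_I(\pi,\sigma^2)=\BR(\pi,w(\kappa)\sigma^2)$.
For a two-point prior, the ratio of the integrals in \eqref{cum} tends to $w(\kappa)$ as $T\to\infty$.\\
(ii) A direct calculation gives
\begin{align*}
\bar w(\kappa)-1=\frac{4(\kappa+1)}{(1+\sqrt\kappa)^2}\{w(\kappa)-1\}.
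\end{align*}
The relative loss in Theorem~\ref{thm:cum} is therefore optimal within a factor that is always below $4$ and tends to $2$ as $\kappa\to1$.
\end{rem}

\section{Concluding remarks}\label{sec:6}
Unless $\Omega X=aX$, a change of prior cannot keep the efficiency of a posterior mean that ignores $\Omega$ away from zero uniformly over true priors.
The critical increase in the number of replications is exactly $c_*(X,\Omega)$, and its worst case is asymptotically twice Watson's bound.
Any factor above twice Watson's bound suffices in all dimensions, and the integrated loss is of second order in $\kappa-1$ for every prior.

Several questions are not settled here.
Theorem~\ref{thm:main} does not cover $c=c_*$ or identify the best constant $C$.
Corollary~\ref{cor:inf} locates the dimension-free threshold only to within $\sqrt2-1$, and the best constant in \eqref{cum} is only known to lie between $w(\kappa)$ and $\bar w(\kappa)$.
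The variance $\lambda$ in Model 2 is arbitrary but not random.
This covers all BLEs and, through Lemma~\ref{lem:G}, all penalized OLSEs.
A general joint prior on $(\beta,\lambda)$ can produce posterior means outside $\MG$, and the lower bound in Theorem~\ref{thm:main}-(ii) does not apply to those.

\begin{thebibliography}{99}
\bibitem[Aurenhammer(1987)]{Aur87}
Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. \textit{SIAM J. Comput.} \textbf{16}, 78--96.
\bibitem[Bloomfield and Watson(1975)]{BW75}
Bloomfield, P., Watson, G.~S. (1975). The inefficiency of least squares. \textit{Biometrika} \textbf{62}, 121--128.
\bibitem[Brown and Low(1996)]{BL96}
Brown, L.~D., Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.} \textbf{24}, 2524--2535.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
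Cesa-Bianchi, N., Lugosi, G. (2006). \textit{Prediction, Learning, and Games}. Cambridge University Press, Cambridge.
\bibitem[Chen(2023)]{Che23}
Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\bibitem[Duncan(1970)]{Dun70}
Duncan, T.~E. (1970). On the calculation of mutual information. \textit{SIAM J. Appl. Math.} \textbf{19}, 215--220.
\bibitem[Fujisaki et al.(1972)]{FKK72}
Fujisaki, M., Kallianpur, G., Kunita, H. (1972). Stochastic differential equations for the non linear filtering problem. \textit{Osaka J. Math.} \textbf{9}, 19--40.
\bibitem[Gribonval(2011)]{Gri11}
Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? \textit{IEEE Trans. Signal Process.} \textbf{59}, 2405--2410.
\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{KC26}
Khribch, E.~M., Ch\'erief-Abdellatif, B.-E. (2026). Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
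\bibitem[Knott(1975)]{Kno75}
Knott, M. (1975). On the minimum efficiency of least squares. \textit{Biometrika} \textbf{62}, 129--132.
\bibitem[Kruskal(1968)]{Kru68}
Kruskal, W. (1968). When are Gauss--Markov and least squares estimators identical? A coordinate-free approach. \textit{Ann. Math. Statist.} \textbf{39}, 70--75.
\bibitem[Lapidoth(1996)]{Lap96}
Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. \textit{IEEE Trans. Inform. Theory} \textbf{42}, 1520--1529.
\bibitem[Marshall and Olkin(1990)]{MO90}
Marshall, A.~W., Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. \textit{Aequationes Math.} \textbf{40}, 89--93.
\bibitem[Merhav et al.(1994)]{MKLS94}
Merhav, N., Kaplan, G., Lapidoth, A., Shamai, S. (1994). On information rates for mismatched decoders. \textit{IEEE Trans. Inform. Theory} \textbf{40}, 1953--1967.
\bibitem[Mukasa(2025)]{Muk25}
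Mukasa, H. (2025). Bayes linear estimator in the general linear model. arXiv:2506.21192.
\bibitem[Mukasa(2026)]{Muk26}
Mukasa, H. (2026). Parameter-free conditions for equality of general ridge estimators under spatial error models. arXiv:2601.18770.
\bibitem[Mukasa and Tsukuda(2025)]{MT25}
Mukasa, H., Tsukuda, K. (2025). Equality between two general ridge estimators and equivalence of their residual sums of squares. \textit{Statist. Papers} \textbf{66}, 27.
\bibitem[Rao(1967)]{Rao67}
Rao, C.~R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \textit{Proc. Fifth Berkeley Sympos. Math. Statist. Probab.} \textbf{1}, 355--372.
\bibitem[Rockafellar(1970)]{Roc70}
Rockafellar, R.~T. (1970). \textit{Convex Analysis}. Princeton University Press, Princeton.
\bibitem[Tsukuda and Kurata(2020)]{TK20}
Tsukuda, K., Kurata, H. (2020). Covariance structure associated with an equality between two general ridge estimators. \textit{Statist. Papers} \textbf{61}, 1069--1084.
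\bibitem[Verd\'u(2010)]{Ver10}
Verd\'u, S. (2010). Mismatched estimation and relative entropy. \textit{IEEE Trans. Inform. Theory} \textbf{56}, 3712--3720.
\bibitem[Watson(1955)]{Wat55}
Watson, G.~S. (1955). Serial correlation in regression analysis. I. \textit{Biometrika} \textbf{42}, 327--341.
\bibitem[Zhang(2006)]{Zha06}
Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \textit{IEEE Trans. Inform. Theory} \textbf{52}, 1307--1321.
\bibitem[Zyskind(1967)]{Zys67}
Zyskind, G. (1967). On canonical forms, non-negative covariance matrices and best and simple least squares linear estimators in linear models. \textit{Ann. Math. Statist.} \textbf{38}, 1092--1109.
\end{thebibliography}
\end{document}
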